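# A short proof of the sample complexity of Hamiltonian learning from time-averaged states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A few-body Hamiltonian can be learned, up to scale, from the approximate kernel of a matrix of commutators measured in a time-averaged state. Evans, Harper and Flammia proved that $\tilde O\big(3^{2k}m^3/(\varepsilon\Delta)^{3/2}\big)$ measurements give infidelity $\varepsilon$, where $m$ is the number of $k$-body terms and $\Delta$ is the gap of the measured matrix. Their proof combines a high-order quadrature estimate with accurate tomography at every sampled time, and then optimizes the parameters. We analyze the same algorithm without these steps. Its quadrature rule is a Riemann sum, and the sum of the squared weights controls both the discretization error and the statistical error. The proof uses one second derivative and one application of Hoeffding's inequality, and it gives the better bound $\tilde O\big(3^{2k}m^2/(\varepsilon\Delta)\big)$. We also show that the original statement needs a correction at exponentially small failure probabilities.

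## I. Introduction

Calibrating a quantum device requires knowing its couplings, and stationary states offer a way to find them by linear algebra. Qi and Ranard [1] showed that one eigenstate generically determines a local Hamiltonian. Bairey, Arad and Lindner [2] extended the method to mixed steady states and observed that a time average of any state is nearly steady. They also estimated the reconstruction error to first order in a Gaussian noise model.

Evans, Harper and Flammia [3] turned this approach into an algorithm with a rigorous guarantee, their Theorem 4. The algorithm measures in random Pauli bases at the nodes of a Gauss–Legendre rule. Such measurements have since become standard [4, 5]. They have recently been used to learn a Hamiltonian from a single long evolution, through the kernel of a different matrix [6]. For the theorem of Ref. [3], we know of no proof besides the original one.

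Below we recall the algorithm and the theorem. Section II states our bound and explains the simplification, and Section III discusses its scope. Appendices A–C contain the complete proof. Appendix D, which that proof does not use, examines two limits of the original statement.

### A. Problem statement

Let $P_1,\dots,P_m$, with $m\ge2$, be known $n$-qubit Pauli operators of weight at most $k$. Let $H=\sum_a c_aP_a$, where $c\in\mathbb R^m$ is nonzero and unknown. We can prepare copies of an arbitrary state $\rho(0)$ and evolve them to $\rho(\tau)=e^{-iH\tau}\rho(0)e^{iH\tau}$. Define

$$K(\rho)_{ab}=\operatorname{Tr}\big(i[P_a,P_b]\rho\big).$$

If $P_a$ and $P_b$ commute, this entry is zero. Otherwise $i[P_a,P_b]=2Q_{ab}$, where $Q_{ab}$ is a signed Pauli operator of weight at most $2k-1$.

Let $u_1<\dots<u_s$ and $w_1,\dots,w_s$ be the Gauss–Legendre nodes and weights on $[0,1]$. The estimator of Ref. [3], built on its Algorithm 3 (TimeAvg), has parameters $s,t,L$ and uses $N=sL$ copies.

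1. For each $j$, take $L$ copies of $\rho(tu_j)$. Measure every qubit of every copy in an independent, uniformly random basis $X$, $Y$ or $Z$.
2. A shot *hits* $Q_{ab}$ if its bases agree with $Q_{ab}$ on the support of $Q_{ab}$. It then yields a $\pm1$ outcome for $Q_{ab}$. Let $q_{ab,j}$ be the average of these outcomes at node $j$, with an empty average read as zero.
3. Set $\hat K_{ab}=2\sum_jw_jq_{ab,j}$ for anticommuting pairs, and $\hat K_{ab}=0$ otherwise. Return a least right singular vector $\hat c$ of $\hat K$.

The measured gap is $\hat\Delta=\lambda_2-\lambda_1$, where $\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of $\hat K^{\mathsf T}\hat K$. Accuracy is measured by the fidelity

$$F(c,\hat c)=\frac{(c^{\mathsf T}\hat c)^2}{\|c\|_2^2\,\|\hat c\|_2^2}.$$

The theorem of Ref. [3] is stated in terms of the measured gap, which is random. For $\varepsilon,\delta\in(0,1)$ and $\Delta>0$, we therefore write its guarantee as

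$$\Pr\big[\hat\Delta\ge\Delta\ \text{ and }\ 1-F(c,\hat c)>\varepsilon\big]\le\delta. \tag{1}$$

Put

$$r=\frac{m^2}{\varepsilon\Delta},\qquad \ell=\log\frac{m^3}{\delta\sqrt{\varepsilon\Delta}}.$$

Theorem 4 of Ref. [3] asserts that, given $|c_a|=O(1)$, the guarantee holds with

$$N=O\big(3^{2k}\,r^{3/2}\,\ell^{1/2}\big). \tag{2}$$

The proof there chooses $t$ from an energy scale $h\ge\|c\|_1$ and then takes $h=\sqrt m\,\|c\|_2$. We follow this convention, allowing any $h$ with

$$\|c\|_1\le h\le\kappa\sqrt m\,\|c\|_2 \tag{3}$$

for a fixed constant $\kappa\ge1$.

## II. Results

### A. Summary of main results

We prove that the same algorithm achieves (1), for every initial state and every $\delta$, with

$$N=O\big(3^{2k}\,r\,\ell\big)=O\!\left(\frac{3^{2k}m^2}{\varepsilon\Delta}\log\frac{m^3}{\delta\sqrt{\varepsilon\Delta}}\right). \tag{4}$$

This implies (2) whenever $\log(1/\delta)=O(r)$, and it is polynomially smaller when $\delta$ is constant or inverse polynomial.

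Without that restriction on $\delta$, the bound (2) is false. Appendix D gives one-qubit examples that need $\Omega\big(r\log(1/\delta)\big)$ samples, and these violate (2) as soon as $\log(1/\delta)/r\to\infty$.

Appendix D also shows that some information on the scale of $c$, beyond an upper bound, is unavoidable. Very little is needed: $t$ can be chosen from an a priori bound $|c_a|\le B$ alone, provided $\|c\|_2\ge B\sqrt\varepsilon$.

### B. Dealing with errors

The task is to show that $\hat Kc$ is small. Reference [3] does so by estimating $K(\rho(tu_j))$ to full accuracy at every node. This makes nodes expensive, so the analysis must get by with few of them. That requires bounds on derivatives of all orders, the Gauss remainder formula, Stirling's formula, and an optimization over the time, the number of nodes and the accuracy per node.

But the statistical errors at different nodes are independent, and they cancel in the weighted average. No single node has to be estimated accurately. We can therefore use many nodes, with only logarithmically many hits at each, and then the crudest integration bound is enough. If $\sum_jw_j^2\le\eta^2$, each coordinate of $\hat Kc$ is bounded by

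$$\underbrace{2/t}_{\text{finite time}}+\underbrace{2h^2t\eta^2}_{\text{Riemann sum}}+\underbrace{3h\eta}_{\text{sampling}},$$

which equals $7h\eta$ at $t=1/(h\eta)$.

Two short steps come from earlier work and are reproved below. The term $2/t$ is the time-averaging argument of Ref. [2]. The passage from $\|\hat Kc\|_2$ to the infidelity is the spectral inequality used in Ref. [3].

## III. Discussion

The proof uses nothing about Gauss quadrature except that it is a fine Riemann sum. It applies unchanged to equally spaced times with equal weights, and then Appendix A is unnecessary. Equally spaced times were used in the numerics of Ref. [2], whose perturbative estimate already suggests the scaling $1/(\varepsilon\Delta)$.

Our parameters use $O(r)$ distinct times, compared with about $\sqrt r$ in Ref. [3]. The longest evolution time remains $O(\sqrt r/h)$. As in Ref. [3], the result is conditional on the gap. Finding easily prepared states for which the gap is provably large is a separate problem.

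## Appendix A: Quadrature preliminaries

We need the following property of the rule, with $\eta=2/\sqrt s$.

> **(R)** The interval $[0,1]$ splits into consecutive intervals $I_j$ of lengths $w_j$, with $u_j\in I_j$ and $\sum_jw_j^2\le\eta^2$.

The Gauss–Legendre weights are positive and sum to one. The Chebyshev–Markov–Stieltjes separation theorem [7, Thm. 3.41.1] states that

$$u_j<w_1+\dots+w_j<u_{j+1}\qquad(1\le j<s).$$

Thus the partial sums of the weights cut out the intervals $I_j$. This reading of Gauss quadrature as a Riemann sum goes back to Stieltjes.

Bruns' inequalities [7, Thm. 6.21.2] state that $u_j=(1-\cos\theta_j)/2$ with

$$\frac{(2j-1)\pi}{2s+1}\le\theta_j\le\frac{2j\pi}{2s+1}.$$

They also hold for the endpoints $u_0=0$ and $u_{s+1}=1$. Hence, as in Ref. [8, Lemma 3.8],

$$w_j\le u_{j+1}-u_{j-1}\le\frac{\theta_{j+1}-\theta_{j-1}}2\le\frac{5\pi}{4s+2}<\frac4s .$$

So $\sum_jw_j^2\le\max_jw_j\le4/s$, which proves (R).

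## Appendix B: Approximate steady states

Let $\bar K=\sum_jw_jK(\rho(tu_j))$ be the matrix that the algorithm would find with exact expectation values. We first show that it nearly annihilates $c$.

**Lemma 1.** *If $h\ge\|c\|_1$ and $t=1/(h\eta)$, then $\|\bar Kc\|_\infty\le4h\eta$.*

*Proof.* Fix $a$ and let $f(\tau)=\operatorname{Tr}(P_a\rho(\tau))\in[-1,1]$. The equation of motion and $\|H\|\le h$ give

$$f'(\tau)=-\operatorname{Tr}\big(i[P_a,H]\rho(\tau)\big)=-\big(K(\rho(\tau))\,c\big)_a,\qquad |f''(\tau)|\le\big\|[[P_a,H],H]\big\|\le4h^2 .$$

Thus $-(\bar Kc)_a=\sum_jw_jf'(tu_j)$ is a Riemann sum for $\int_0^1f'(tu)\,du=(f(t)-f(0))/t$. By (R),

$$|(\bar Kc)_a|\le\frac2t+4h^2t\sum_j\int_{I_j}|u-u_j|\,du\le\frac2t+2h^2t\eta^2=4h\eta.\qquad\square$$

## Appendix C: Sample complexity

We use Hoeffding's inequality [9]: a sum of independent variables $X_l\in[-b_l,b_l]$ differs from its mean by more than $x$ with probability at most $2\exp\big(-x^2/(2\sum_lb_l^2)\big)$. We apply it to the shots from all nodes at once.

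**Lemma 2.** *Let $t$ be arbitrary and $L\ge2\cdot3^{2k-1}\log(m^2s/\delta)$. With probability at least $1-\delta$, we have $|\hat K_{ab}-\bar K_{ab}|\le3\eta$ for all $a,b$.*

*Proof.* Fix an anticommuting pair. Let $J_j$ be the number of hits of $Q_{ab}$ at node $j$, and let $J=\min_jJ_j$. Condition on the measurement bases. If $J\ge1$, then $\hat K_{ab}$ has mean $\bar K_{ab}$ and is a sum of independent terms $\pm2w_j/J_j$, with $J_j$ of them at node $j$. Their squares add up to $4\sum_jw_j^2/J_j\le4\eta^2/J$. Therefore

$$\Pr\big[\,|\hat K_{ab}-\bar K_{ab}|>3\eta\ \big|\ \text{bases}\big]\le2e^{-9J/8}\le2\sum_j2^{-J_j}.$$

This bound holds trivially when $J=0$.

Each $J_j$ is binomial with $L$ trials and success probability $p\ge3^{1-2k}$, so

$$\mathbb E\,2^{-J_j}=(1-p/2)^L\le\frac{\delta}{m^2s}.$$

The pair therefore fails with probability at most $2\delta/m^2$. Both matrices are antisymmetric, so a union bound over fewer than $m^2/2$ pairs finishes the proof. $\square$

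The main theorem follows by adding the two errors.

**Theorem 1.** *Let $s\ge1$ and $h\ge\|c\|_1$. Run the algorithm from any initial state with*

$$t=\frac{\sqrt s}{2h},\qquad L=\big\lceil2\cdot3^{2k-1}\log(m^2s/\delta)\big\rceil .$$

*Then, with probability at least $1-\delta$,*

$$\hat\Delta\,\big(1-F(c,\hat c)\big)\le\frac{196\,m\,h^2}{s\,\|c\|_2^2}.$$

*Proof.* By Lemmas 1 and 2, with probability at least $1-\delta$,

$$\|\hat Kc\|_\infty\le4h\eta+3\eta\|c\|_1\le7h\eta=\frac{14h}{\sqrt s}.$$

Expand $c$ in an orthonormal eigenbasis of $\hat K^{\mathsf T}\hat K$ whose first vector is parallel to $\hat c$. The remaining vectors carry a fraction $1-F$ of $\|c\|_2^2$, and their eigenvalues are at least $\lambda_2\ge\hat\Delta$. Hence

$$\hat\Delta\,(1-F)\,\|c\|_2^2\le\|\hat Kc\|_2^2\le\frac{196\,m\,h^2}{s}.\qquad\square$$

**Corollary 1.** *With $h$ as in (3), the guarantee (1) holds with $N=O(3^{2k}r\ell)$ samples. If $\log(1/\delta)=O(r)$, this $N$ satisfies (2).*

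*Proof.* Taking $s=\lceil196\kappa^2r\rceil$ in Theorem 1 gives (1).

To count samples, note that $(m-1)\lambda_2\le\sum_{a,b}\hat K_{ab}^2\le4m(m-1)$. We may thus assume $\Delta\le4m$, since otherwise the event in (1) is empty. Then

$$r\ge\frac m{4\varepsilon}\ge\frac12,\qquad 1\le\ell=\log\frac{m^2\sqrt r}{\delta}\le\log\big(16r^{5/2}\big)+\log\frac1\delta. \tag{5}$$

So $s=O(r)$ and $L=O(3^{2k}\ell)$, which proves the first claim. If $\log(1/\delta)=O(r)$, then $\ell=O(r)$ and $r\ell=O(r^{3/2}\ell^{1/2})$. $\square$

For fixed $k$, a general $k$-body Hamiltonian has $m=O(n^k)$, giving $N=\tilde O\big(n^{2k}/(\varepsilon\Delta)\big)$. A $k$-local Hamiltonian on a lattice of fixed dimension has $m=O(n)$, giving $N=\tilde O\big(n^2/(\varepsilon\Delta)\big)$.

## Appendix D: Limits of the original statement

### 1. Dependence on the failure probability

A standard two-point argument shows that the restriction on $\delta$ in Corollary 1 cannot be dropped. Take one qubit with $(P_1,P_2,P_3)=(X,Y,Z)$. Let $H_\theta=Z\cos\theta+X\sin\theta$, and start in its $+1$ eigenstate. All these instances have $\|c\|_2=1$.

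**Proposition 1.** *Let $\Delta=1/4$, $\varepsilon\le1/8$ and $\delta\le1/18$. If one choice of $(s,t,L)$ satisfies (1) for all these instances, then*

$$N\ge\frac1{8\varepsilon}\log\frac1{324\,\delta}=\frac r{288}\log\frac1{324\,\delta}.$$

*Proof.* Here $\hat Kv=2b\times v$, where $b$ is the estimated Bloch vector. Thus $\hat\Delta=4\|b\|_2^2$, and $\hat c$ is parallel to $b$ when $b\ne0$. Write $\mathbb P_\theta$ for the law of the data.

At $\theta=0$, every $Z$ outcome is $+1$. So $b_z\in[0,1]$ has mean at least $1/3$, and $\mathbb P_0(b_z\ge1/4)\ge1/9$. By (1), the event

$$G=\{\hat\Delta\ge1/4,\ \ 1-F(e_z,\hat c)\le\varepsilon\}$$

has $\mathbb P_0(G)\ge1/9-\delta\ge1/18$.

Now take $\theta=\arcsin(2\sqrt\varepsilon)$, which exceeds $2\arcsin\sqrt\varepsilon$. The infidelity is the squared sine of the angle between two lines. By the triangle inequality for this angle, $G$ is a failure event for $H_\theta$, so $\mathbb P_\theta(G)\le\delta$. The Cauchy–Schwarz inequality and the independence of the shots give

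$$\frac1{324}\le\mathbb P_0(G)^2\le\delta\sum_x\frac{\mathbb P_0(x)^2}{\mathbb P_\theta(x)}=\delta\left[\frac13\left(\frac1{\cos^2\theta}+1+\frac2{1+\cos\theta}\right)\right]^N .$$

The three terms come from the bases $X$, $Y$ and $Z$. Each is at most $1/\cos^2\theta=1/(1-4\varepsilon)\le e^{8\varepsilon}$, and the claim follows. $\square$

### 2. Dependence on the energy scale

Parameters chosen from an upper bound on $c$ alone cannot work for every nonzero $c$. Fix $(s,t,L)$ as in Proposition 1, start in $|0\rangle$, and let $H=\lambda X$. As $\lambda\to0$, the law of the data tends to $\mathbb P_0$, while $G$ is a failure event for $H$. So (1) fails for small $\lambda$ if $\delta<1/18$.

A weak lower bound on $\|c\|_2$ is enough to replace the convention (3). This goes beyond what is proved in Ref. [3], and it is the only place where we use that the Gauss rule is exact up to degree $2s-1$.

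**Proposition 2.** *Suppose $|c_a|\le B$ for all $a$, and $\|c\|_2\ge B\sqrt\varepsilon$. Then (1) and (4) hold with $s=\lceil196r\rceil$, $t=s/(2mB)$ and $L$ as in Theorem 1.*

*Proof.* Let $g(u)=f'(tu)$, with $f$ as in Lemma 1. Each derivative of $f$ adds a commutator with $H$, and $\|H\|\le mB$, so $|g^{(2s)}|\le2mB\,s^{2s}$. On $[0,1]$, the Taylor polynomial of degree $2s-1$ at $1/2$ therefore differs from $g$ by at most

$$2mB\,\frac{(s/2)^{2s}}{(2s)!}\le2mB\,(e/4)^{2s}\le\frac{mB}s .$$

The rule integrates this polynomial exactly, so

$$\|\bar Kc\|_\infty\le\frac2t+\frac{2mB}s=\frac{6mB}s .$$

By (5), $s\ge m/\varepsilon$, so $B\sqrt{m/s}\le\|c\|_2$ and $6mB/s\le4\eta\sqrt m\,\|c\|_2$. This is the conclusion of Lemma 1 with $h=\sqrt m\,\|c\|_2$. Since Lemma 2 holds for any $t$, the proofs of Theorem 1 and Corollary 1 apply with $\kappa=1$. $\square$
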